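\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathsf E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\begin{center}
{\large\bf Minimax estimation of solutions\\[3pt]
of two-point boundary value problems\\[3pt]
from finitely many random point observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\tableofcontents

\begin{abstract}
We study estimation of a linear functional of the solution of a real linear
two-point boundary value problem (BVP) whose data satisfy a quadratic
constraint. The solution, multiplied by a continuous matrix, is observed on an
interval in noise with zero mean and mean energy at most $\delta^2$. The minimax
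estimate of Nakonechnyi, Podlipenko and Shestopalov uses the whole record. We ask
how many values of the record are needed to reach the same error.

No finite set of fixed points is enough, unless the minimax estimate ignores the
observations. However, if that estimate is biased, then finitely many points
drawn at random, independently of the noise, attain its error exactly.

For a smooth observation matrix of full row rank we find the least number of
points, up to factors independent of the functional and of $\delta$. The lower
bound covers nonlinear estimates and sequentially chosen points. For the value of
the solution at a point, this number stays bounded as $\delta\to0$. For a smoothly
weighted integral of the solution of an equation of order $n$, observed on the
whole interval, it is of order $\delta^{-4/(2n+1)}$ in the biased case.

For point values of the solution of a scalar first-order equation, two random
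observations always suffice. For systems of two equations there is no bound
independent of the coefficients.
\end{abstract}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Minimax estimation for linear differential systems goes back to Krasovskii
\cite{Kra} and Kurzhanskii \cite{Kur}.

We consider the following version of the problem. A state $\varphi$ solves a linear
two-point BVP whose right-hand side and boundary values are known only to satisfy
a quadratic inequality. One observes
\[
y(t)=H(t)\varphi(t)+\xi(t),\qquad \alpha<t<\beta,
\]
where the noise has zero mean, unknown correlation, and
$\E\int_\alpha^\beta|\xi|^2dt\le\delta^2$. Nakonechnyi, Podlipenko and Shestopalov
\cite{NPS} found the linear estimate of a functional $l(\varphi)$ with the least
maximal mean square error $\sigma^2$. It is an integral of $y$ over
$(\alpha,\beta)$. They also treated observations at prescribed points, as a
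separate problem with its own noise constraint.

The error $\sigma$ cannot be lowered by nonlinear estimates. This follows from a
known argument with two-valued noise (see \cite{HL}, \cite{Kri}, \cite{Osi}), which
we recall in Section 3. What can be lowered is the amount of data.

The closest earlier results concern random sampling under noise of bounded
energy. Avron et al.\ \cite{AKM} recover a whole signal, losing a constant factor,
from a number of samples nearly proportional to its statistical dimension. In
finite-dimensional regression, Chen and Price \cite{CP} and Derezi\'nski et al.\
\cite{DCMW} come within $\varepsilon$ of the full-data error with sample sizes that
grow like $1/\varepsilon$. See \cite{KU} for a survey of sampling. These bounds do
not reach the full-data error, and they grow with the effective dimension, which
for a BVP tends to infinity as $\delta\to0$. Without noise, the optimal error
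$N^{-n-1/2}$ of randomized integration of functions with $n$ derivatives is
classical \cite{Bak}, \cite{Nov}.

In this work we show that for a given functional the loss can be removed
altogether. Let $b$ be the maximal bias of the estimate of \cite{NPS}. Let
$N(\varepsilon)$ be the least number of point observations with which some estimate
has mean square error at most $\sigma^2+\varepsilon^2$. The points may be randomized
independently of the noise, and their distribution may depend on $l$ and $\delta$.
We prove that $N(0)$ is finite if $b>0$ (Theorem \ref{finite}), and that
randomization is necessary for this unless the minimax estimate ignores $y$
(Proposition \ref{fixed}). The main result, Theorem \ref{main}, states that for
smooth $H$ of full row rank
\[
1+N(\varepsilon)\asymp 1+K\bigl(\sqrt{b^2+\varepsilon^2}\,\bigr)
\]
uniformly in $l$, $\delta$ and $\varepsilon$. Here $K(\rho)$ counts disjoint intervals
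on which the weight of the minimax estimate has negative Sobolev norm greater than
$\rho$. The constants depend on the BVP and on $H$, and we do not find their best
values. Corollaries \ref{point} and \ref{integral} evaluate the formula for point
values and for integrals.

In the last part (Section 5) we ask whether the bound for point values can be made
independent of the coefficients. For one first-order equation it can, and the best
bound is two. For two equations it cannot.

Several tools are borrowed. They are the random interpolatory quadrature of
Ermakov and Zolotukhin \cite{EZ}, Bakhvalov's bumps with random signs \cite{Bak},
partitions governed by a superadditive function of intervals as in Birman and
Solomyak \cite{BS}, and the splitting of a distribution into two-point
distributions used in Skorokhod's embedding \cite{Sko}.

\section{Preliminaries and auxiliary results}

All spaces are real. Fix $J=(\alpha,\beta)\subseteq(0,T)$ and put $Y=L^2(J)^d$, with
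inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider two
problems from \cite{NPS}, with coefficients continuous on $[0,T]$.

\medskip\noindent{\bf Problem I.} Here $\varphi\in X=W_2^1(0,T)^n$ and
\[
\varphi'+A(t)\varphi=f,\qquad B_0\varphi(0)=f_0,\qquad B_1\varphi(T)=f_1,
\]
where $B_0$ and $B_1$ have $n$ rows in total. For a continuous positive definite
matrix $Q_2(t)$ put
\[
|\varphi|_G^2=(Q_0f_0,f_0)+(Q_1f_1,f_1)+\int_0^T(Q_2f,f)\,dt .
\]

\noindent{\bf Problem II.} Here $\varphi\in X=W_2^n(0,T)$, $L\varphi=f$ and
$B\varphi=f_0$. The scalar differential operator $L$ has order $n$ and a
nonvanishing leading coefficient. The vector $B\varphi$ consists of finitely many
linear forms in $\varphi^{(k)}(0),\varphi^{(k)}(T)$, $k<n$. For a bounded positive
operator $Q_2$ with bounded inverse put
\[
|\varphi|_G^2=(Q_0f_0,f_0)+(Q_2f,f)_{L^2(0,T)} .
\]

In both problems $Q_0$ and $Q_1$ are nonnegative definite. Zero matrices
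correspond to unrestricted boundary values. The constraint on the data reads
\[
\varphi\in G=\{\varphi\in X:\ |\varphi|_G\le1\}.
\]
Since we parametrize by $\varphi$, solvability conditions hold automatically. Let
$(\cdot,\cdot)_G$ be the bilinear form of the seminorm $|\cdot|_G$ and let $X_0$ be
its kernel, so that $\dim X_0\le n$. The inequality
$\|\varphi\|_X\le C(|\varphi|_G+\|\varphi\|_{L^2})$ and the compactness of the
embedding of $X$ in $L^2$ give
\begin{equation}\label{apriori}
\min_{\varphi_0\in X_0}\|\varphi-\varphi_0\|_X\le C|\varphi|_G .
\end{equation}

The record is $y(t)=H(t)\varphi(t)+\xi(t)\in\mathbb R^d$, $t\in J$. We always assume
that $H$ is continuous on $\bar J$ and that the map $\varphi\mapsto H\varphi\in Y$ is
injective on $X_0$. The noise belongs to the set $V_\delta$ of jointly measurable
processes with $\E\xi(t)=0$ for all $t$ and $\E\|\xi\|^2\le\delta^2$, where
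$\delta>0$. The nominal data and the noise weight $Q(t)$ of \cite{NPS} are removed by
subtracting a nominal solution and multiplying $y$ by $Q^{1/2}$.

Let $l\ne0$ be a continuous linear functional on $X$. By \eqref{apriori} and the
injectivity assumption, there is a unique $p\in X$ with
\begin{equation}\label{p}
(p,\varphi)_G+\delta^{-2}\langle Hp,H\varphi\rangle=l(\varphi)
\qquad\text{for all }\varphi\in X .
\end{equation}
Set
\[
u=\delta^{-2}Hp,\qquad b=|p|_G,\qquad v=\delta\|u\|,\qquad
\sigma^2=l(p)=b^2+v^2 .
\]
Equation \eqref{p} is the variational form of the systems in
\cite[Theorems 3.1 and 7.1]{NPS}. The minimax estimate found there is
$\langle u,y\rangle$, and its error is $\sigma$. Note that
\begin{equation}\label{bias}
l(\varphi)-\langle u,H\varphi\rangle=(p,\varphi)_G ,
\end{equation}
so $b$ is the maximal bias of this estimate and $v^2$ is its maximal variance. If
$u=0$, no observations are needed and all our upper bounds are trivial. We
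therefore assume $u\ne0$.

We have $b>0$ if $X_0=\{0\}$. By \eqref{bias}, we also have $b>0$ whenever $l$ is not
continuous in the $L^2$ norm, in particular for values of $\varphi$ or its
derivatives at a point.

Let $\mu$ be a $\sigma$-finite measure. A bounded operator
$\mathcal T:Y\to L^2(\mu)$ is called a {\it $k$-point operator} if
\[
(\mathcal Ty)(x)=\sum_{i=1}^k\bigl(w_i(x),y(t_i(x))\bigr)
\]
with measurable $t_i(x)\in J$ and $w_i(x)\in\mathbb R^d$. We identify $Y$ with
$L^2(J\times\{1,\dots,d\})$. Then the identity and the restriction to a subinterval
are one-point operators.

A {\it $k$-point rule for $w\in Y$} is a $k$-point operator $U$ such that $\mu$ is a
probability measure and $\E\,Uy=\langle w,y\rangle$ for all $y\in Y$. We write $D(y)$
for the variance of $Uy$. The function $\sqrt D$ is a seminorm.

The first lemma is the formula of Ermakov and Zolotukhin \cite{EZ}, applied to
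$\mathcal Ty$.

\begin{lemma}\label{ez}
Let $\mathcal T$ be a $k$-point operator, let $Z\subset L^2(\mu)$ be a subspace of
dimension $m$, and let $g\in Z$. There is a $km$-point rule for $\mathcal T^*g$ with
\[
D(y)\le\|g\|^2\dist^2(\mathcal Ty,Z).
\]
\end{lemma}

\begin{proof}
Expanding the determinants gives Andr\'eief's identity
\begin{equation}\label{andreief}
\frac1{m!}\int\det[g_i(x_j)]\det[\tilde g_i(x_j)]\,d\mu^m=\det[(g_i,\tilde g_j)] .
\end{equation}
We may assume $g\ne0$. Take an orthonormal basis $e_1=g/\|g\|,e_2,\dots,e_m$ of $Z$.
Let $\Delta=\det[e_i(x_j)]$, and let $\Delta_y$ be the same determinant with $e_1$
replaced by $\mathcal Ty$. Draw $(x_1,\dots,x_m)$ with density $\Delta^2/m!$ and put
$Uy=\|g\|\Delta_y/\Delta$. By \eqref{andreief}, $\E\,Uy=(g,\mathcal Ty)$ and
\[
\E(Uy)^2\le\frac{\|g\|^2}{m!}\int\Delta_y^2\,d\mu^m
=(g,\mathcal Ty)^2+\|g\|^2\dist^2(\mathcal Ty,Z).\qedhere
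\]
\end{proof}

Next we need some facts on local polynomial approximation. Fix integers $r\ge1$
and $M\ge2$, and put $h=|J|/M$, $x_i=\alpha+ih$. The intervals $(x_{i-1},x_i)$ are
called {\it cells}. Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials
of degree less than $r$. For $1\le i\le M-1$ let $J_i=(x_{i-1},x_{i+1})$, let
$P_iy\in\mathcal P$ be the best approximation to $y$ in $L^2(J_i)^d$, and put
\[
\Phi(y)^2=\sum_{i=1}^{M-1}\|y-P_iy\|^2_{L^2(J_i)} .
\]

\begin{lemma}\label{local}
The following statements hold, with $C$ depending only on $r$.
\begin{itemize}
\item[(a)] $\Phi(y)^2\le2\|y\|^2$ for $y\in Y$, and
$\Phi(\psi)\le Ch^r\|\psi^{(r)}\|$ for $\psi\in W_2^r(J)^d$.
\item[(b)] For each $y\in Y$ there is a smooth function $Sy$ with
\[
\|y-Sy\|\le\Phi(y),\qquad \|(Sy)^{(r)}\|\le Ch^{-r}\Phi(y).
\]
It equals $P_iy$ near $x_i$ for $1\le i\le M-1$, equals $P_1y$ on the first cell,
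and equals $P_{M-1}y$ on the last cell.
\item[(c)] $\Phi(y)=\|\mathcal Ty\|$ for some $(rd+1)$-point operator $\mathcal T$.
\end{itemize}
\end{lemma}

\begin{proof}
Each point lies in at most two intervals $J_i$. Together with Poincar\'e's
inequality this gives (a).

For (b), take a smooth nonnegative partition of unity $\chi_1,\dots,\chi_{M-1}$ on $J$
such that $\chi_i=0$ outside $J_i$, $\chi_i=1$ near $x_i$, and
$|\chi_i^{(k)}|\le Ch^{-k}$ for $k\le r$. Put $Sy=\sum\chi_iP_iy$. The first inequality
follows by convexity. On the two end cells $(Sy)^{(r)}=0$. On any other cell
$I=(x_i,x_{i+1})$ we have $Sy=P_iy+\chi_{i+1}(P_{i+1}y-P_iy)$. The equivalence of norms
on $\mathcal P$ and scaling give
\[
\|(Sy)^{(r)}\|_{L^2(I)}\le Ch^{-r}
\bigl(\|y-P_iy\|_{L^2(I)}+\|y-P_{i+1}y\|_{L^2(I)}\bigr).
\]
It remains to square and sum.

For (c), let $k=rd$ and let $e_1,\dots,e_k$ be an orthonormal basis of $\mathcal P$ in
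$L^2(J_i\times\{1,\dots,d\})$. Put $e_0=y$. For
$z_0,\dots,z_k\in J_i\times\{1,\dots,d\}$ define
\[
(\mathcal Ty)(i,z_0,\dots,z_k)=\frac{\det[e_j(z_{j'})]_{j,j'=0}^k}{\sqrt{(k+1)!}} .
\]
By \eqref{andreief}, the integral of its square over $z_0,\dots,z_k$ is the Gram
determinant of $y,e_1,\dots,e_k$. This equals $\|y-P_iy\|^2_{L^2(J_i)}$.
\end{proof}

\section{Statement of the estimation problem and its reduction to a quadrature
problem}

{\bf Definition.} {\it Let $\omega$ be a random element independent of the noise.
For $k=1,\dots,N$ let $t_k\in J$ be a measurable function of
$\omega,y(t_1),\dots,y(t_{k-1})$. Any measurable function $\hat l$ of
$\omega,y(t_1),\dots,y(t_N)$ is called an $N$-point estimate. Its risk is
\[
R(\hat l)=\sup_{\varphi\in G,\ \xi\in V_\delta}\E\bigl(l(\varphi)-\hat l\bigr)^2 .
\]
For $\varepsilon\ge0$, $N(\varepsilon)$ denotes the least $N$ for which some $N$-point
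estimate has $R(\hat l)\le\sigma^2+\varepsilon^2$. If there is none,
$N(\varepsilon)=\infty$.}

\medskip
Replacing the integral $\langle u,y\rangle$ by a random quadrature adds variance.
However, the worst signal and the worst noise for $\langle u,y\rangle$ are both
multiples of $u$. In the orthogonal directions the estimate has room to spare, and
the next lemma places the added variance there.

\begin{lemma}\label{reduction}
Let $\rho\ge b$ and let $U$ be a rule for $u$ such that
\begin{equation}\label{three}
D(u)=0,\qquad D(y)\le\|u\|^2\|y\|^2,\qquad D(H\varphi)\le\rho^2|\varphi|_G^2
\end{equation}
for all $y\in Y$ and $\varphi\in X$. Then the estimate $\hat l=Uy$ satisfies
$R(\hat l)\le\rho^2+v^2$.
\end{lemma}

\begin{proof}
Given the nodes and weights, $U\xi$ has mean zero. Hence
\[
\E\bigl(l(\varphi)-\hat l\bigr)^2=\E\bigl(l(\varphi)-UH\varphi\bigr)^2+\E(U\xi)^2 .
\]
Write $\varphi=\lambda p+\varphi_1$ with $(p,\varphi_1)_G=0$, taking $\lambda=0$ if $b=0$.
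Since $Hp=\delta^2u$, we have $D(H\varphi)=D(H\varphi_1)$. By \eqref{bias} the first term
equals
\[
\lambda^2b^4+D(H\varphi_1)\le\rho^2\bigl(\lambda^2b^2+|\varphi_1|_G^2\bigr)
=\rho^2|\varphi|_G^2 .
\]
For a fixed realization of the noise write $\xi=\lambda'u+\xi_1$ with $\xi_1\perp u$.
The mean of $(U\xi)^2$ over the rule is
\[
\lambda'^2\|u\|^4+D(\xi_1)\le\|u\|^2\|\xi\|^2 .
\]
So the second term is at most $\delta^2\|u\|^2=v^2$.
\end{proof}

Let $X_1$ be the orthogonal complement of $X_0$ in $X$, equipped with the norm
$|\cdot|_G$. By \eqref{apriori} the operator $H:X_1\to Y$ is compact. Denote its
singular values by $s_j$.

\begin{theorem}\label{finite}
In Problems I and II, if $b>0$, then
\[
N(0)\le1+\dim X_0+\#\{j:\ s_j>b/\|u\|\}<\infty .
\]
\end{theorem}

\begin{proof}
Let $Z$ be spanned by $u$, $HX_0$, and the singular vectors in $Y$ with
$s_j>b/\|u\|$. Then $\dist(H\varphi,Z)\le b|\varphi|_G/\|u\|$. Lemma \ref{ez}, with
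$\mathcal T$ the identity and $g=u$, gives a rule satisfying \eqref{three} with
$\rho=b$.
\end{proof}

\section{Lower bounds for estimation errors}

We combine two-valued noise with Bakhvalov's random signs. The two contributions
add without loss, which lets us detect an excess much smaller than $\sigma^2$.

\begin{lemma}\label{lower}
Let $\tau,\lambda\ge0$ and $\varphi_1,\dots,\varphi_M\in X$. Assume that the functions
$H\varphi_j$ vanish outside pairwise disjoint intervals $I_j\subset J$, that
$|l(\varphi_j)|\ge\lambda$, and that $\pm\tau p\pm\varphi_1\pm\dots\pm\varphi_M\in G$ for
all choices of signs. Then every $N$-point estimate satisfies
\begin{equation}\label{low}
R(\hat l)\ge\frac{\tau^2\sigma^4}{1+\tau^2v^2}+(M-N)_+\lambda^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $w=(\tau^2+v^{-2})^{1/2}$. Let $\theta_0,\dots,\theta_M$ be independent uniform
signs, and let $\zeta$ be a sign with
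$\E(\zeta\mid\theta_0,\dots,\theta_M)=\theta_0\tau/w$. Take
\begin{equation}\label{prior}
\varphi=\theta_0\tau p+\sum_{j=1}^M\theta_j\varphi_j,\qquad
\xi=(\zeta w-\theta_0\tau)Hp .
\end{equation}
Given $\theta_0,\dots,\theta_M$, the noise has mean zero and mean energy
$(w^2-\tau^2)\delta^2v^2=\delta^2$. So $R(\hat l)$ is at least the mean square error
averaged over \eqref{prior}. The record is
\[
y=\zeta wHp+\sum_{j=1}^M\theta_jH\varphi_j .
\]

Fix $\omega$. Disclose $\zeta$ at the start, and disclose $\theta_j$ whenever a point
$t_k$ falls in $I_j$. By induction on $k$, the disclosed signs determine every $t_k$
and $y(t_k)$, and hence $\hat l$. Each possible outcome of this procedure is an event
that prescribes $\zeta$ and at most $N$ of the signs $\theta_1,\dots,\theta_M$.
Conditionally on it, the remaining ones are uniform and are independent of each
other and of $\theta_0$. The conditional variance of $\theta_0$ is
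$1-\tau^2/w^2=(1+\tau^2v^2)^{-1}$. Since $l(p)=\sigma^2$, the conditional variance of
$l(\varphi)$ is at least the right-hand side of \eqref{low}.
\end{proof}

{\bf Remark.} For $M=0$ the whole record is determined by $\zeta$. Letting
$\tau\to1/b$ (or $\tau\to\infty$ if $b=0$), we see that every estimate based on the
whole record has risk at least $\sigma^2$. Thus an estimate with risk $\sigma^2$ is
minimax among all estimates.

\begin{proposition}\label{fixed}
If $u\neq0$ and the points $t_1,\dots,t_N$ are fixed in advance, then
$R(\hat l)>\sigma^2$. This remains true if the noise is known to be a random multiple
of the continuous function $Hp$.
\end{proposition}

\begin{proof}
We have $\langle u,Hp\rangle>0$, and smooth functions vanishing at $t_1,\dots,t_N$ are
dense in $L^2$. So there is $\chi\in X$ with $\chi(t_k)=0$ for all $k$ and
$\langle u,H\chi\rangle>0$. Put $p_\lambda=p+\lambda\chi$. Use the signal
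$\theta_0\tau p_\lambda$, where $\tau|p_\lambda|_G\le1$, and the noise from
\eqref{prior}. The values $y(t_k)$ depend only on $\zeta$, so
$R(\hat l)\ge\tau^2l(p_\lambda)^2/(1+\tau^2v^2)$. Taking the supremum over $\tau$ and
using \eqref{bias}, we obtain
\begin{align*}
R(\hat l)\ge\frac{l(p_\lambda)^2}{|p_\lambda|_G^2+v^2}
&\ge2l(p_\lambda)-|p_\lambda|_G^2-v^2\\
&=\sigma^2+2\lambda\langle u,H\chi\rangle-\lambda^2|\chi|_G^2 .
\end{align*}
This exceeds $\sigma^2$ for small $\lambda>0$.
\end{proof}

\section{The least number of point observations}

In this section we impose the following condition.

\medskip\noindent{\bf Condition (S).} In Problem I, $H\in C^1(\bar J)$ has rank $d$
at every point of $\bar J$, and we put $r=1$. In Problem II, $d=1$ and
$H\in C^n(\bar J)$ has no zeros, and we put $r=n$.

\medskip
Let $H^+=H^\top(HH^\top)^{-1}$. For $\psi\in C_0^\infty(J)^d$ the function $H^+\psi$,
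extended by zero, belongs to $X$. By Friedrichs' inequality and \eqref{apriori}
there is an integer $c_1\ge1$, independent of $l$ and $\delta$, such that
\begin{equation}\label{c1}
|H^+\psi|_G\le c_1\|\psi^{(r)}\|,\qquad
\min_{\varphi_0\in X_0}\bigl\|(H(\varphi-\varphi_0))^{(r)}\bigr\|\le c_1|\varphi|_G
\end{equation}
for all such $\psi$ and all $\varphi\in X$. Together with \eqref{bias} this gives
\begin{equation}\label{close}
|\langle u,\psi\rangle-l(H^+\psi)|\le c_1b\,\|\psi^{(r)}\| .
\end{equation}

For an open interval $I\subseteq J$ put
\[
\eta(I)=\sup\{\langle u,\psi\rangle:\ \psi\in C_0^\infty(I)^d,\ \|\psi^{(r)}\|\le1\}.
\]
Let $K(\rho)$ be the largest number of pairwise disjoint intervals with
$\eta(I)>\rho$. Friedrichs' inequality gives $\eta(I)\le|I|^r\|u\|$. Taking linear
combinations of test functions, we get $\eta(I)^2\ge\sum\eta(I_j)^2$ for disjoint
$I_j\subset I$. In particular $K(\rho)$ is finite for $\rho>0$. For an integer $m\ge1$,
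merging consecutive intervals in groups of $m^2$ gives
$K(m\rho)\ge\lfloor K(\rho)/m^2\rfloor$. Hence
\begin{equation}\label{doubling}
1+K(m\rho)\le1+K(\rho)\le m^2\bigl(1+K(m\rho)\bigr).
\end{equation}

\begin{lemma}\label{upper}
Let $\rho>0$ and $0<\kappa\le1$, and let $W\subset Y$ be a subspace of dimension at
most $q$. There is a rule for $u$ with at most $C(r,d,q)\kappa^{-2}(1+K(\rho))$ points
such that $D=0$ on $W$ and
\[
D(y)\le\kappa^2\|u\|^2\|y\|^2,\qquad D(\psi)\le\kappa^2\rho^2\|\psi^{(r)}\|^2
\]
for all $y\in Y$ and $\psi\in W_2^r(J)^d$.
\end{lemma}

\begin{proof}
Let $M\ge2$ be the least integer for which $h=|J|/M$ satisfies $h^r\|u\|\le\rho$. We
use Lemma \ref{local} with this $M$. Every cell has $\eta\le\rho$. If $M>2$, minimality
gives $\rho\le2^rh^r\|u\|$.

First we select a few nodes. Put $i_0=1$. Given $i_j<M-1$, let $i_{j+1}$ be the largest
$i\le M-1$ with $\eta((x_{i_j},x_i))\le\rho$. Then $i_{j+1}>i_j$, and the process stops at
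$i_m=M-1$. By maximality $\eta((x_{i_j},x_{i_{j+2}}))>\rho$ for $j\le m-2$, so
\begin{equation}\label{m}
m\le2K(\rho)+1 .
\end{equation}

Next we split $u$ into two parts. Let
\[
Y_0=\{y\in Y:\ P_{i_j}y=0,\ j=0,\dots,m\}.
\]
For $y\in Y_0$ the function $Sy$ vanishes on the two end cells and near every selected
node. Its restriction to each interval $(x_{i_j},x_{i_{j+1}})$ is therefore a test
function there. By the Cauchy--Schwarz inequality,
\begin{align*}
|\langle u,y\rangle|&\le\|u\|\,\|y-Sy\|+\rho\sqrt m\,\|(Sy)^{(r)}\|\\
&\le C\sqrt{1+m}\,\|u\|\,\Phi(y)\qquad(y\in Y_0).
\end{align*}
Here we used that $m=0$ if $M=2$, and that $\rho h^{-r}\le2^r\|u\|$ otherwise.

Write $\Phi(y)=\|\mathcal Ty\|$ as in Lemma \ref{local}(c). By the Riesz theorem there
is $g\in L^2(\mu)$ such that
\[
\|g\|\le C\sqrt{1+m}\,\|u\|,\qquad
\langle u,y\rangle=(g,\mathcal Ty)\quad\text{for }y\in Y_0 .
\]
The function $u_1=u-\mathcal T^*g$ is orthogonal to $Y_0$, so it is a sum of
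polynomials from $\mathcal P$ restricted to the intervals $J_{i_j}$. Thus $u_1$ belongs
to $\mathcal P$ on each cell and vanishes outside at most $2(m+1)$ cells. Since
$\|\mathcal T\|\le\sqrt2$, we also have $\|u_1\|\le C\sqrt{1+m}\,\|u\|$.

Finally we sample the two parts. Let $\gamma>0$. For $\mathcal T^*g$ apply Lemma
\ref{ez} with $Z=\spn\{g\}+\mathcal TW$, and average $\lceil\|g\|^2/\gamma^2\rceil$
independent copies of the rule. The variance is at most $\gamma^2\Phi(y)^2$.

For each cell $I$ on which $u_1\ne0$, apply Lemma \ref{ez} to the restriction to $I$,
the function $u_1|_I$, and the space $Z=(\mathcal P+W)|_I$. Average
$\lceil\|u_1\|^2_{L^2(I)}/\gamma^2\rceil$ independent copies. The variance is at most
$\gamma^2\dist^2_{L^2(I)}(y,\mathcal P)$. The sum of these squared distances over all
cells does not exceed $\Phi(y)^2$.

Take all these rules independent and add them. The result is a rule for $u$ with
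$D=0$ on $W$ and $D(y)\le2\gamma^2\Phi(y)^2$. It has at most
$C(1+m)(1+\|u\|^2/\gamma^2)$ points. Choose $\gamma=c\kappa\|u\|$ with $c=c(r)$ small.
Lemma \ref{local}(a) and the inequality $h^r\|u\|\le\rho$ give both variance bounds,
and \eqref{m} gives the number of points.
\end{proof}

\begin{theorem}\label{main}
Let Condition (S) hold. There are constants $c,C>0$, independent of $l$, $\delta$ and
$\varepsilon$, such that
\[
c\bigl(1+K(\rho)\bigr)\le1+N(\varepsilon)\le C\bigl(1+K(\rho)\bigr)
\qquad\text{whenever }\rho=\sqrt{b^2+\varepsilon^2}>0 .
\]
The upper bound is attained by a linear estimate whose points are drawn before any
observation is made. If $b=0$, then $N(0)=\infty$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{upper} with $W=\spn\{u\}+HX_0$ and $\kappa=1/c_1$. By \eqref{c1} the
rule satisfies \eqref{three}. Lemma \ref{reduction} bounds its risk by
$\rho^2+v^2=\sigma^2+\varepsilon^2$. This proves the upper bound.

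For the lower bound put $M=K(8c_1\rho)$, and suppose that $M\ge1$ and $N\le M/2$.
Choose test functions $\psi_1,\dots,\psi_M$ in disjoint intervals with
$\|\psi_j^{(r)}\|\le1$ and $\langle u,\psi_j\rangle\ge8c_1\rho$. Set
\[
\varphi_j=\frac{H^+\psi_j}{2c_1\sqrt M},\qquad\tau=\frac1{2\rho} .
\]
Then $|\tau p|_G\le1/2$, and $|\sum\pm\varphi_j|_G\le1/2$ by \eqref{c1}. By
\eqref{close}, $l(\varphi_j)\ge7\rho/(2\sqrt M)$. Lemma \ref{lower} shows that every
$N$-point estimate has
\[
R(\hat l)\ge\frac{\sigma^4}{v^2+4\rho^2}+\frac{49}8\rho^2
\ge v^2-4\rho^2+\frac{49}8\rho^2>v^2+\rho^2 .
\]
Hence $N(\varepsilon)\ge K(8c_1\rho)/2$, and \eqref{doubling} gives the lower bound with
$c=1/(128c_1^2)$.

Since $u$ is continuous and nonzero, $K(\rho)\to\infty$ as $\rho\to0$. For $b=0$ it
follows that $N(0)\ge N(\varepsilon)\to\infty$ as $\varepsilon\to0$.
\end{proof}

We apply the theorem first to point values. Denote by $x(s)$ the vector $\varphi(s)$
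in Problem I and the vector $(\varphi(s),\dots,\varphi^{(n-1)}(s))$ in Problem II.

\begin{corollary}\label{point}
Let Condition (S) hold. There is a number $N_*$ with the following property. For
every $s\in[0,T]$ and $\delta>0$ there is a vector estimate $\hat x$, linear in at most
$N_*$ random point observations, such that for every $a\in\mathbb R^n$ the estimate
$(a,\hat x)$ of $(a,x(s))$ has exactly the minimax risk of the whole record.
\end{corollary}

\begin{proof}
Let $l(\varphi)=(a,x(s))$ with $a\ne0$, so that $b>0$. If $s\notin I$, then $l(H^+\psi)=0$
for all $\psi\in C_0^\infty(I)^d$, and \eqref{close} gives $\eta(I)\le c_1b$. Thus
$K(c_1b)\le1$, and $1+K(b)\le2c_1^2$ by \eqref{doubling}.

The functions $p$ and $u=u_a$ depend linearly on $a$. Choose a basis $a_1,\dots,a_n$
that diagonalizes both the positive definite form $b(a)^2$ and the form $\|u_a\|^2$.
Put $W=\spn\{u_{a_1},\dots,u_{a_n}\}+HX_0$. Lemma \ref{upper}, with $\rho=b(a_i)$ and
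$\kappa=1/c_1$, gives rules $U_i$ for $u_{a_i}$ whose numbers of points are bounded
independently of $s$ and $\delta$. Take these rules independent, and define $\hat x$ by
$(a_i,\hat x)=U_iy$.

For $a=\sum\lambda_ia_i$, the rule $\sum\lambda_iU_i$ has variance $\sum\lambda_i^2D_i$.
Also $b(a)^2=\sum\lambda_i^2b(a_i)^2$ and $\|u_a\|^2=\sum\lambda_i^2\|u_{a_i}\|^2$. So
\eqref{three} holds with $\rho=b(a)$, and Lemma \ref{reduction} applies.
\end{proof}

\begin{corollary}\label{integral}
In Problem II let $J=(0,T)$, $H=1$ and $l(\varphi)=\int_0^Tl_0\varphi\,dt$, where
$l_0\in W_2^n(0,T)$ and $|l_0|_G>0$. Then $\sigma\sim\delta\|l_0\|$ as $\delta\to0$. For small
$\delta$ and $0\le\varepsilon\le1$,
\[
1+N(\varepsilon)\asymp(\delta^2+\varepsilon)^{-2/(2n+1)},
\]
with constants independent of $\delta$ and $\varepsilon$.
\end{corollary}

\begin{proof}
By \eqref{p}, the function $u=\delta^{-2}p$ minimizes
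$\delta^2|\varphi|_G^2+\|\varphi-l_0\|^2$. Comparison with $\varphi=l_0$ gives
$|u|_G\le|l_0|_G$ and $\|u-l_0\|\le\delta|l_0|_G$. So $u\to l_0$ weakly in $X$, and
$|u|_G\to|l_0|_G$ by lower semicontinuity. Therefore $b\sim\delta^2|l_0|_G$,
$\sigma\sim\delta\|l_0\|$, and $\rho=\sqrt{b^2+\varepsilon^2}\asymp\delta^2+\varepsilon$.

Define $\eta_0$ like $\eta$, with $l_0$ in place of $u$. By \eqref{close},
$|\eta-\eta_0|\le c_1\rho$. Since $l_0$ is bounded, $\eta_0(I)\le C|I|^{n+1/2}$. Fix an
interval $I_0$ on which $|l_0|$ is bounded away from zero. Testing with a rescaled
bump of constant sign gives $\eta_0(I)\ge c|I|^{n+1/2}$ for $I\subset I_0$.

Consequently the inequality $\eta(I)>2c_1\rho$ forces $|I|\ge c\rho^{2/(2n+1)}$, and it
holds for every $I\subset I_0$ with $|I|\ge C\rho^{2/(2n+1)}$. Hence
$1+K(2c_1\rho)\asymp\rho^{-2/(2n+1)}$. Now apply \eqref{doubling} and Theorem
\ref{main}.
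\end{proof}

For such integrals, coming within a fixed factor greater than one of $\sigma$ takes
about $\delta^{-2/(2n+1)}$ points. Attaining $\sigma$ takes about the square of that
number. In the excluded case $|l_0|_G=0$ we have $u=l_0$ and $b=0$, so $\sigma$ is not
attained with finitely many points.

\section{Bounds independent of the coefficients}

For a single first-order equation the number $N_*$ of Corollary \ref{point} can be
found exactly, and Condition (S) is not needed.

\begin{theorem}\label{two}
In Problem I with $n=1$ let $l(\varphi)=\varphi(s)$, $s\in[0,T]$. Then $N(0)\le2$.
Equality holds, for all $T$, $s$ and $\delta$, in the problem with $A=0$, $Q_2=1$, $H=1$,
$J=(0,T)$ and an unrestricted boundary value.
\end{theorem}

\begin{proof}
After a reflection, the boundary condition is at $0$. Multiplying $\varphi$ by
$\exp\int_s^tA$ and changing $H$ accordingly, we may assume that
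\[
|\varphi|_G^2=q_0\varphi(0)^2+\int_0^Tq\,\varphi'^2dt,\qquad q_0\ge0,\quad q>0 .
\]
The function $p$ is the unique minimizer of
$|\varphi|_G^2+\delta^{-2}\|H\varphi\|^2-2\varphi(s)$. Replacing $p$ by $|p|$ does not
increase this expression, so $p\ge0$.

Adjoin to $J$ a point $*$, at which all functions are set equal to zero. Define a
measure on $J\cup\{*\}$ by
\[
\nu(dt)=\delta^{-2}|H(t)|^2p(t)\,dt,\qquad\nu(*)=q_0p(0).
\]
Taking $\varphi=1$ in \eqref{p} shows that $\nu$ is a probability measure. Also
$\int p\,d\nu=v^2$.

There is a random probability measure $\nu_\omega$ with at most two atoms such that
\begin{equation}\label{split}
\E\nu_\omega=\nu,\qquad\int p\,d\nu_\omega=v^2 .
\end{equation}
To construct it, put $g=p-v^2$ on $J\cup\{*\}$ and
$\gamma=\int g_+d\nu=\int g_-d\nu$. The part of $\nu$ on $\{g=0\}$ is a mixture of unit
masses. If $\gamma>0$, the remaining part is obtained by taking pairs with
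$g(t_1)<0<g(t_2)$ according to the measure
$\gamma^{-1}(g(t_2)-g(t_1))\,\nu(dt_1)\nu(dt_2)$, whose total mass is $\nu\{g\ne0\}$.
One then places at $t_1$ and $t_2$ probabilities proportional to $g(t_2)$ and
$-g(t_1)$.

Put $\bar y=(H,y)/|H|^2=\varphi+\bar\xi$ and take the two-point estimate
$\hat l=\int_J\bar y\,d\nu_\omega$. As in Lemma \ref{reduction}, its mean square error is
the sum of a noise term and a signal term. By \eqref{split} and the
Cauchy--Schwarz inequality, the noise term satisfies
\[
\E\Bigl(\int_J\bar\xi\,d\nu_\omega\Bigr)^2\le v^2\,\E\int_J\frac{\bar\xi^2}{p}\,d\nu
\le v^2\delta^{-2}\,\E\|\xi\|^2\le v^2 .
\]
The signal term is $\E(\Lambda\varphi)^2$, where
\begin{gather*}
\Lambda\varphi=\varphi(s)-\int_J\varphi\,d\nu_\omega
=\nu_\omega(*)\varphi(0)+\int_0^Tz\varphi'dt,\\
z(t)=\mathbf 1_{\{t<s\}}-\nu_\omega\bigl(J\cap(t,T)\bigr).
\end{gather*}
By \eqref{bias}, $\E\Lambda\varphi=(p,\varphi)_G$, so $\E z=qp'$ almost everywhere. For
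every $\omega$ we have $z\ge0$ on $(0,s)$ and $z\le0$ on $(s,T)$. Hence $\E|z|=q|p'|$ and
$zp'\ge0$. Moreover, $\Lambda p=\sigma^2-v^2=b^2$ by \eqref{split}. The Cauchy--Schwarz
inequality now gives
\[
(\Lambda\varphi)^2\le b^2\Bigl(\frac{\nu_\omega(*)}{p(0)}\varphi(0)^2
+\int_0^T\frac{|z|}{|p'|}\varphi'^2dt\Bigr).
\]
Where a denominator vanishes, so does the numerator almost surely, and the
fraction is read as zero. Taking expectations, we get
$\E(\Lambda\varphi)^2\le b^2|\varphi|_G^2$. Thus $R(\hat l)\le b^2+v^2=\sigma^2$.

Now consider the particular problem in the statement, and a one-point estimate
with point $t_1=t_1(\omega)$. Let $\psi\in G$ satisfy $\psi(s)=0$, and let $e$ be a bounded
Borel function with $\|e\|\le\delta$. Take $\varphi=\lambda+\theta_1\psi$ and $\xi=\theta_2e$,
where $\theta_1,\theta_2$ are uniform signs, $\lambda$ is uniform on $[-M,M]$, and all
three are independent. The event $|y(t_1)|<M-\sup|\psi|-\sup|e|$ has probability
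tending to one as $M\to\infty$. On this event the signs remain independent and uniform
given $\omega$ and $y(t_1)$. Since
$\varphi(s)=y(t_1)-\theta_1\psi(t_1)-\theta_2e(t_1)$, we obtain
\[
R(\hat l)\ge\E\bigl(\psi(t_1)^2+e(t_1)^2\bigr).
\]
If $t_1$ has an atom, the risk is infinite, because $e$ may be arbitrarily large at
one point. Otherwise choose $\psi=(\sigma^2-p)/b$ and $e=p/v$. Then
\[
\psi^2+e^2=\sigma^2+(b^{-2}+v^{-2})(p-v^2)^2 .
\]
The function $p$ is a positive multiple of $\cosh(t/\delta)$ on $(0,s)$ and of
$\cosh((T-t)/\delta)$ on $(s,T)$. It equals $v^2$ at no more than two points, so
$R(\hat l)>\sigma^2$.
\end{proof}

The following example shows that no such bound exists for two equations, even
under Condition (S).

\begin{proposition}
On $J=(0,1)$ consider the system
\[
\varphi_1'=g_1,\qquad\varphi_2'-k\varphi_1=g_2,\qquad
\varphi_1(0)^2+\varphi_2(1)^2+\int_0^1(g_1^2+g_2^2)\,dt\le1 .
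\]
Let $y=\varphi_1+\xi$, $\delta=1/k$ and $l(\varphi)=\varphi_2(1/2)$. Then
$N(0)\ge ck^{2/3}$ for large $k$, with an absolute constant $c>0$.
\end{proposition}

\begin{proof}
The estimate $-k\int_{1/2}^1y\,dt$ has the error
\[
\varphi_2(1)-\int_{1/2}^1g_2\,dt+k\int_{1/2}^1\xi\,dt .
\]
Its risk is at most $3/2+1/2$, so $\sigma^2\le2$.

Given $N\ge1$, divide $(1/2,1)$ into $M=2N$ equal intervals. In the $j$th of them take
a rescaled nonnegative bump $\psi_j$ with $\|\psi_j'\|^2=1/M$. Then
$\int\psi_j\,dt\ge cM^{-2}$. The functions
$\bigl(\psi_j(t),-k\int_t^1\psi_j\bigr)$ satisfy the hypotheses of Lemma \ref{lower}
with $\tau=0$ and $\lambda=ckM^{-2}$. (For $\tau=0$ that lemma holds with zero noise,
whatever $u$ is.) So every $N$-point estimate has risk at least $c'k^2N^{-3}$. This
is at most $2$ only if $N\ge c''k^{2/3}$.
\end{proof}

\end{document}
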